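# Limited-Memory Secant Updates with Optimally Controlled Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue bounds for stochastic damped L-BFGS deteriorate exponentially with the memory $p$, and the VARCHEN algorithm deletes curvature pairs when they become too large. We ask how much of this deterioration is unavoidable if BFGS may be replaced by any affine-invariant secant update, and we answer exactly. In every dimension $n\ge3$, for pairs with $s^\top y\ge\gamma\|s\|^2$ and $\|y\|\le\kappa\gamma\|s\|$, the smallest condition number that can be guaranteed after $p$ updates is $(\omega+\sqrt{\omega^2-1})^2$, where $\omega=1+p(\kappa-1)$. Hoshino's update of 1972 attains this value through a bound that is additive over the pairs. For $n\ge4$ it is the only invariant update that satisfies this bound, apart from a degenerate case. By contrast, L-BFGS can be exponentially ill-conditioned in the number of retained pairs, however they are selected and ordered.

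## 1 Introduction and Related Work

Stochastic quasi-Newton methods minimize $f(x)=\mathbb E_\xi[F(x,\xi)]$ over $\mathbb R^n$ by multiplying a gradient estimate by a matrix $H_k\succ0$ built from $p$ curvature pairs $(s,y)$. The pairs come from different samples and need not be consistent with a single Hessian. After the damping of Wang et al. (2017), each of them satisfies

$$s^\top y\ge\gamma\|s\|^2>0,\qquad \|y\|\le L_y\|s\|,\tag{1}$$

for constants $0<\gamma\le L_y$. We write $\kappa=L_y/\gamma$. Standard convergence proofs turn (1) into bounds on the spectrum of $H_k$.

For L-BFGS these bounds are exponential in $p$ (Gower et al., 2016; Wang et al., 2017). When the sampled Hessians have spectra in $[\mu,M]$ and $Q=M/\mu$, Zhao et al. (2018, Lemma 4) bound the condition number by $(p+1)Q^{p+2}/(Q-1)$. The recent bound of Li (2026), under two-sided screening of the pairs, is also exponential in $p$. Lotfi et al. (2020) propagate eigenvalue bounds one pair at a time, losing a factor of about $\kappa^2$ per pair. Their algorithm, VARCHEN, keeps only the newest pair when the bounds leave a prescribed interval.

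This raises a question: *how many pairs could be kept if the update formula were chosen as well as possible?*

The classical work closest to this question concerns a single update. Davidon (1975) and Oren and Spedicato (1976) minimize the condition number of the new matrix relative to the old one, and Dennis and Wolkowicz (1993) study a related measure. Fletcher (1970) switches between BFGS and DFP to guard against both singularity and unboundedness. Hoshino (1972) proposed a self-dual member of the convex Broyden class. We know of no earlier determination of the best worst-case conditioning over a sequence of pairs.

### Our contributions:

- **An exact minimax value:** we find the best condition number that an invariant secant update can guarantee, for all $p$ and $\kappa$. It is quadratic in $p$. In the strongly convex setting it is at most $p^2Q$.
- **The optimal update:** Hoshino's update attains this value, and its additive conditioning bound characterizes it.
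- **The limits of deleting pairs:** under a ceiling $C$ on the condition number, about $\sqrt C/(2\kappa-2)$ pairs can always be kept, and no larger number can be guaranteed. L-BFGS may be limited to $O(\log C)$ pairs under every deletion rule.

**Notation.** Norms are Euclidean, and $\preceq$ is the semidefinite order. For $H\succ0$ we write $B=H^{-1}$ and $\operatorname{cond}(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$. A *pair* is any $(s,y)$ with $s^\top y>0$.

## 2 Formulation of the problem

A *secant update* is a map $U$ that assigns to $H\succ0$ and a pair $(s,y)$ a matrix $H_+\succ0$ with $H_+y=s$. It is *invariant* if it commutes with linear changes of variables:

$$U(THT^\top,\,Ts,\,T^{-\top}y)=T\,U(H,s,y)\,T^\top\qquad\text{for all invertible }T.\tag{2}$$

We assume no continuity and no particular algebraic form. Given $H^{(0)}\succ0$ and $p$ pairs, the limited-memory matrix is $H^{(p)}$, where

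$$H^{(i)}=U(H^{(i-1)},s_i,y_i),\qquad i=1,\dots,p.\tag{3}$$

The BFGS update

$$H_+=VHV^\top+\frac{ss^\top}{s^\top y},\qquad V=I-\frac{sy^\top}{s^\top y},\tag{4}$$

is invariant. So are DFP, the self-scaling updates of Oren and Luenberger (1974), and the optimally conditioned updates cited above. So is Hoshino's update,

$$U_{\mathrm H}(H,s,y)=H+2\frac{ss^\top}{s^\top y}-\frac{(s+Hy)(s+Hy)^\top}{y^\top(s+Hy)}.\tag{5}$$

We measure conditioning by the Kantorovich ratio minus one. We measure a pair by its *defect* with respect to a matrix $hI$, $h>0$. These are

$$\chi(H)=\frac{\lambda_{\max}(H)+\lambda_{\min}(H)}{2\sqrt{\lambda_{\max}(H)\lambda_{\min}(H)}}-1,\qquad \delta_h(s,y)=\frac{\|s-hy\|^2}{2h\,s^\top y}.$$

Then $\operatorname{cond}(H)=K(\chi(H))$ for the increasing function

$$K(t)=\Big(1+t+\sqrt{t^2+2t}\Big)^2,\qquad (1+2t)^2\le K(t)\le(2+2t)^2.$$

## 3 A secant update with optimally controlled condition number

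We first bound the effect of one update (5). All proofs are in Appendix A.

**Lemma 1.** *The map $U_{\mathrm H}$ is an invariant secant update, and $H_+=U_{\mathrm H}(H,s,y)$ has inverse*

$$B_+=B+2\frac{yy^\top}{s^\top y}-\frac{(y+Bs)(y+Bs)^\top}{s^\top(y+Bs)}.\tag{6}$$

*Moreover, the potential $\Psi_h(H)=\operatorname{tr}(H/h+hB-2I)$ satisfies*

$$\Psi_h(H_+)\le\Psi_h(H)+4\delta_h(s,y).\tag{7}$$

Formula (6) is the known self-duality of Hoshino's update. The function $\Psi_h$ is a symmetrization of the trace–determinant potential of Byrd and Nocedal (1989). Inequality (7) gives the following bound.

**Theorem 2.** *Let $n\ge2$, $U=U_{\mathrm H}$ and $H^{(0)}=hI$. For any $p$ pairs,*

$$\chi(H^{(p)})\le\Delta:=\sum_{i=1}^p\delta_h(s_i,y_i).\tag{8}$$

*All eigenvalues of $H^{(p)}$ lie in $[\,h/(2+4\Delta),\ h(2+4\Delta)\,]$.*

The quantity $\Delta$ costs three inner products per pair and involves no Lipschitz constant. It vanishes when all pairs agree with $H^{(0)}$.

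To show that (8) cannot be improved, we need only one consequence of invariance. It is a form of the folklore fact that invariant updates belong to the self-scaling Broyden class.

**Lemma 3.** *Let $U$ be an invariant secant update and $H_+=U(H,s,y)$. There is $\tau>0$ such that*

$$H_+w=\tau Hw\qquad\text{whenever } w^\top s=w^\top Hy=0.\tag{9}$$

The worst pairs are gradient differences of a quadratic saddle. For a unit vector $e$, let $J=I-2ee^\top$. Call $s_1,\dots,s_q$ *$J$-orthonormal* if $s_i^\top Js_j$ equals $1$ for $i=j$ and $0$ otherwise.

**Lemma 4.** *Let $s_1,\dots,s_q$ be $J$-orthonormal, and let $H\succ0$ satisfy $HJs_i=\tau_is_i$ with $\tau_i>0$. Then*

$$\chi(H)\ge\sum_{i=1}^q\big(\|s_i\|^2-1\big).$$

*If equality holds and every $\|s_i\|>1$, then $\tau_1=\dots=\tau_q=\sqrt{\lambda_{\max}(H)\lambda_{\min}(H)}$.*

**Theorem 5.** *Fix $h>0$ and $d_1,\dots,d_p\ge0$. In both statements below, the pairs satisfy*

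$$h\,s_i^\top y_i=1,\qquad \|s_i\|^2=\|hy_i\|^2=1+d_i,\qquad\text{and hence}\qquad\delta_h(s_i,y_i)=d_i.\tag{10}$$

*(a) Let $n\ge3$. For every invariant secant update and every $H^{(0)}\succ0$, there are such pairs with*

$$\chi(H^{(p)})\ge\chi(H^{(0)})+\sum_{i=1}^p d_i.$$

*(b) Let $n\ge p+1$. There is a single list of such pairs with the following property. Apply any subset $\mathcal I$ of them, in any order, to any $H^{(0)}\succ0$, using any invariant secant update at each step. The result $H$ satisfies $\chi(H)\ge\sum_{i\in\mathcal I}d_i$.*

The proof uses only (9), positive definiteness and the secant equation. Part (b) therefore also covers self-scaling Broyden updates whose parameters are tuned with knowledge of all the pairs.

Restarts and regularization (Mokhtari and Ribeiro, 2014) are not invariant, and they can avoid the bound. They do so only by giving up secant information. By Lemma 4, the bound in (b) holds for every $H\succ0$ with $Hy_i$ parallel to $s_i$ for $i\in\mathcal I$, however $H$ was computed.

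Theorems 2 and 5 give our main result.

**Theorem 6.** *Let $n\ge3$ and $p\ge1$. The minima below run over all invariant secant updates $U$ and all $H^{(0)}\succ0$.*

*(a) For pairs satisfying (1),*

$$\min_{U,\,H^{(0)}}\ \sup_{\text{pairs}}\ \operatorname{cond}(H^{(p)})=K\big(p(\kappa-1)\big).$$

*The minimum is attained by $U_{\mathrm H}$ with $H^{(0)}=I/L_y$.*

*(b) For pairs $y_i=A_is_i$ with $0\prec\mu I\preceq A_i\preceq MI$ and $Q=M/\mu>1$,*

$$\min_{U,\,H^{(0)}}\ \sup_{\text{pairs}}\ \operatorname{cond}(H^{(p)})=K\Big(\tfrac p2\big(Q^{1/4}-Q^{-1/4}\big)^2\Big)\le p^2Q.$$

*The minimum is attained by $U_{\mathrm H}$ with $H^{(0)}=I/\sqrt{\mu M}$.*

The hypothesis $n\ge3$ is necessary. The extremal pairs also occur with positive probability in actual runs on strongly convex finite sums. Both facts are proved after Theorem 6 in Appendix A.

The next theorem shows that three pairs are enough for (8) to determine the update.

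**Theorem 7.** *Let $n\ge4$. Suppose that an invariant secant update $U$, started from $H^{(0)}=I$, satisfies (8) with $h=1$ for every list of at most three pairs. Then $U(H,s,y)=U_{\mathrm H}(H,s,y)$ whenever $s$ and $Hy$ are linearly independent.*

In particular, the updates of Davidon and of Oren and Spedicato, which are optimally conditioned for one step, violate (8). For BFGS the failure is exponential, and choosing which pairs to delete does not repair it.

**Proposition 8.** *Let $n\ge p+2$. There are $p$ pairs satisfying (1) such that the L-BFGS matrix built from any $q$ of them, in any order and from any $H^{(0)}=hI$, has*

$$\operatorname{cond}(H)\ge\Big(\frac{\kappa+1}{2}\Big)^{2q}.$$

We can now answer the question of the introduction. Fix $\kappa>1$ and a ceiling $C\ge1$ on the condition number. With $U_{\mathrm H}$ and $H^{(0)}=I/L_y$, any

$$q^*=\left\lfloor\frac{(C^{1/4}-C^{-1/4})^2}{2(\kappa-1)}\right\rfloor$$

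pairs satisfying (1) can be kept. For the list of Theorem 5(b) with $h=1/L_y$ and $d_i=\kappa-1$, no invariant update can keep $q^*+1$ pairs, however long the list is. For the list of Proposition 8, L-BFGS can keep at most $\log C/\big(2\log\frac{\kappa+1}2\big)$.

Algorithm 1 combines (5) with the damping of Wang et al. (2017) and a bounded initial scaling as in Lotfi et al. (2020). It has no eigenvalue test and no restart. Here $g(x,\xi)$ is a mini-batch gradient. The linear algebra costs $O(np+p^3)$ operations per iteration (Appendix B).

> **Algorithm 1: Stochastic damped limited-memory Hoshino method**
>
> Choose $x_0$, deterministic step sizes $\alpha_k>0$, a memory $p$, $\eta\in(0,1)$, and $0<\underline h\le h_0\le\overline h$. For $k=0,1,\dots$:
>
> 1. Let $H_k$ result from applying (5) to $h_kI$ with the most recent stored pairs, at most $p$ of them.
> 2. Draw $\xi_k$, form a gradient estimate $\tilde g_k$, and set $x_{k+1}=x_k-\alpha_kH_k\tilde g_k$.
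> 3. Set $s_k=x_{k+1}-x_k$ and $y_k=g(x_{k+1},\xi_k)-g(x_k,\xi_k)$. Choose $h_{k+1}\in[\underline h,\overline h]$.
> 4. If $s_k\ne0$, store $(s_k,\hat y_k)$, where $\hat y_k=\theta_ky_k+(1-\theta_k)s_k/h_{k+1}$ and $\theta_k$ is the largest number in $[0,1]$ with $s_k^\top\hat y_k\ge\eta\|s_k\|^2/h_{k+1}$.

## 4 Convergence and Complexity Analysis

We use assumptions of the same kind as Lotfi et al. (2020). The estimate $\tilde g_k$ may or may not use variance reduction.

**Assumption 1.** The function $f$ is bounded below by $f_{\rm low}$, and $\nabla f$ is $L$-Lipschitz. Each $g(\cdot,\xi)$ is $L_g$-Lipschitz.

**Assumption 2.** Conditionally on iterations $0,\dots,k-1$, the estimate $\tilde g_k$ has mean $\nabla f(x_k)$ and mean squared error at most $\sigma^2$.

**Theorem 9.** *Let Assumptions 1 and 2 hold, and set $\gamma=\eta/\overline h$, $L_y=\max(L_g,1/\underline h)$ and $\kappa=L_y/\gamma$. Then Algorithm 1 satisfies $\lambda I\preceq H_k\preceq\Lambda I$ for all $k$, where*

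$$\lambda=\frac{\gamma}{(2p+1)L_y^2},\qquad\Lambda=\frac{2p+1}{\gamma}.$$

*If $\alpha_k\le1/(L\Lambda)$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\liminf\|\nabla f(x_k)\|=0$ almost surely. If $\alpha_k=1/(L\Lambda)$ for all $k$, then*

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(x_k)\|^2\le(2p+1)^2\kappa^2\left(\frac{2L\,(f(x_0)-f_{\rm low})}{N}+\sigma^2\right).$$

The descent argument is standard. The gain is that the ratio $\Lambda/\lambda$ is quadratic in $p$, for every choice of the scalings $h_k$.

## 5 A worked example

Lotfi et al. (2020) use $\eta=1/4$ and eigenvalue limits whose ratio is $10^{10}$. Take $H^{(0)}=I$, $L_y=1$ and $\gamma=1/4$. Then $\kappa=4$, and every pair satisfying (1) passes the damping test unchanged. The table evaluates Theorem 6 and Proposition 8; it does not report experiments.

| Pairs kept | Hoshino, any pairs satisfying (1): cond at most | L-BFGS, pairs of Proposition 8: cond at least |
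|---|---|---|
| 5 | 1,022 | $9.5\times10^{3}$ |
| 10 | 3,842 | $9.0\times10^{7}$ |
| 20 | 14,882 | $8.2\times10^{15}$ |
| 50 | 91,202 | $6.2\times10^{39}$ |

Under the ceiling $C=10^{10}$, L-BFGS may be unable to keep 13 pairs. Hoshino's update can always keep 16,666, and no invariant update can guarantee 16,667.

## 6 Conclusion

Invariant secant updates must lose conditioning when their pairs are inconsistent. Measured by $\chi$, the least possible worst-case loss is exactly the sum of the defects of the pairs, and Hoshino's update achieves it. The exponential growth that VARCHEN guards against does occur for BFGS, but a change of update formula removes it.

Our lower bounds concern the matrices in the worst case. They do not bound iteration counts, and they do not show that Algorithm 1 is faster than L-BFGS on typical problems. That comparison requires experiments.

## Appendix A. Proofs

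If $0\prec\mu I\preceq A\preceq MI$, then $(A-\mu I)(MI-A)\succeq0$. Together with the AM–GM inequality, this gives Kantorovich's inequality in the form

$$2\sqrt{\mu M}\,\|x\|\,\|Ax\|\le\|Ax\|^2+\mu M\|x\|^2\le(\mu+M)\,x^\top Ax.\tag{11}$$

We also use a description of secant matrices in the plane. Let $x_\perp$ be the rotation of $x\in\mathbb R^2$ by a right angle. Suppose $G\succ0$, $Gy=s$ and $s^\top y=1$. Then $G-ss^\top$ annihilates $y$, and $G^{-1}-yy^\top$ annihilates $s$. Taking determinants identifies the remaining coefficients:

$$G=ss^\top+d\,y_\perp y_\perp^\top,\qquad G^{-1}=yy^\top+d^{-1}s_\perp s_\perp^\top,\qquad d=\det G.\tag{12}$$

**Proof of Lemma 1.** Invariance is immediate from (5). Replacing $(H,y)$ by $(H/h,hy)$ divides (5) by $h$, and multiplying the pair by a scalar leaves (5) unchanged. We may therefore assume $h=1$ and $s^\top y=1$.

Put $a=y^\top Hy$, $c=s^\top Bs$ and $z=s+Hy$. Then

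$$y^\top z=1+a,\qquad s^\top Bz=1+c,\qquad z^\top Bz=2+a+c.$$

It follows that

$$H_+y=s,\qquad \frac{H_+Bz}{1+c}=2s-\frac{z}{1+a}.$$

With $B_+$ defined by (6), we obtain

$$H_+B_+=I+2ss^\top B-\frac{zz^\top B}{1+a}+2sy^\top-\Big(2s-\frac z{1+a}\Big)z^\top B=I+2s(Bs+y-Bz)^\top=I.$$

Let $R=H+ss^\top$. Then $H_+=ss^\top+R-Ryy^\top R/(y^\top Ry)$, which is positive semidefinite by Cauchy–Schwarz. Since $H_+$ is invertible, $H_+\succ0$.

Taking traces in (5) and (6) gives

$$\Psi_1(H_+)-\Psi_1(H)=2\|s\|^2+2\|y\|^2-\frac{\|z\|^2}{1+a}-\frac{\|Bz\|^2}{1+c}.$$

By AM–GM and Cauchy–Schwarz,

$$\frac{\|z\|^2}{1+a}+\frac{\|Bz\|^2}{1+c}\ge\frac{2\,z^\top Bz}{\sqrt{(1+a)(1+c)}}=2\,\frac{(1+a)+(1+c)}{\sqrt{(1+a)(1+c)}}\ge4.$$

The increase of $\Psi_1$ is thus at most $2\|s\|^2+2\|y\|^2-4=2\|s-y\|^2=4\delta_1(s,y)$. ∎

**Proof of Theorem 2.** Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $H^{(p)}/h$. Since $\Psi_h(hI)=0$, inequality (7) gives

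$$\sum_{j=1}^n(\ell_j+\ell_j^{-1}-2)\le4\Delta.$$

Every term is nonnegative, so each $\ell_j$ and each $\ell_j^{-1}$ is at most $2+4\Delta$. Keeping only $j=1$ and $j=n$, we get

$$4\Delta\ge(\ell_1+\ell_n^{-1})+(\ell_n+\ell_1^{-1})-4\ge2\sqrt{\ell_1/\ell_n}+2\sqrt{\ell_n/\ell_1}-4=4\chi(H^{(p)}).\qquad∎$$

**Proof of Lemma 3.** Let $w\ne0$ satisfy $w^\top s=w^\top Hy=0$, and put $T=I-2Hww^\top/(w^\top Hw)$. Then

$$T^2=I,\qquad THT^\top=H,\qquad Ts=s,\qquad T^{-\top}y=y,\qquad T^\top w=-w.$$

By (2), $H_+=TH_+T^\top$, so $T(H_+w)=-H_+w$. The $(-1)$-eigenspace of $T$ is spanned by $Hw$, so $H_+w$ is a multiple of $Hw$.

Every nonzero vector of the subspace $\{s,Hy\}^\perp$ is therefore an eigenvector of $H^{-1}H_+$. These vectors must share one eigenvalue $\tau$, which is positive because $H,H_+\succ0$. ∎

**Proof of Lemma 4.** Let $b_i=e^\top s_i$. The Euclidean Gram matrix of the $s_i$ is $I+2bb^\top$, so the claim is $\chi(H)\ge2\|b\|^2$. We may assume $b\ne0$.

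Put $x=\sum b_is_i$ and $\beta_i=b_i/\tau_i$. Then $Bx=J\sum\beta_is_i$. Since $J$ is orthogonal,

$$\|x\|^2=\|b\|^2(1+2\|b\|^2),\qquad x^\top Bx=b^\top\beta,\qquad\|Bx\|^2=\|\beta\|^2+2(b^\top\beta)^2.$$

Cauchy–Schwarz gives $\|Bx\|^2\ge(b^\top\beta)^2(1+2\|b\|^2)/\|b\|^2$. Applying (11) to $B$ and its extreme eigenvalues, we conclude that

$$1+\chi(H)\ge\frac{\|x\|\,\|Bx\|}{x^\top Bx}\ge1+2\|b\|^2.$$

Suppose that equality holds and all $b_i\ne0$. Then $\beta$ is parallel to $b$, so the $\tau_i$ have a common value $\tau$, and $\|Bx\|=\|x\|/\tau$. Equality in the first part of (11) gives $\|Bx\|^2=\|x\|^2/(\lambda_{\max}(H)\lambda_{\min}(H))$. Hence $\tau^2=\lambda_{\max}(H)\lambda_{\min}(H)$. ∎

**Proof of Theorem 5.** We first construct $J$-orthonormal vectors. Given $b\in\mathbb R^q$ with $q\le n-1$, choose $r_1,\dots,r_q\in e^\perp$ with Gram matrix $I+bb^\top$, and set $s_i=r_i+b_ie$. These vectors are $J$-orthonormal and have $\|s_i\|^2=1+2b_i^2$. The pairs $(s_i,Js_i/h)$ satisfy (10) with $d_i=2b_i^2$.

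The first vector can be prescribed. If $s'^\top Js'=1$ and $b_1=e^\top s'$, then the projection of $s'$ onto $e^\perp$ has the same norm as $r_1$. An orthogonal transformation of $e^\perp$ then makes $s_1=s'$.

(a) Let $H$ be the current matrix, with largest and smallest eigenvalues $\Lambda,\lambda$ and corresponding orthonormal eigenvectors $u,v$. Take $e=(u-v)/\sqrt2$, so that $J$ exchanges $u$ and $v$. The vector

$$s'=\frac{\sqrt\Lambda\,u+\sqrt\lambda\,v}{(4\Lambda\lambda)^{1/4}}$$

satisfies

$$s'^\top Js'=1,\qquad HJs'=\sqrt{\Lambda\lambda}\,s',\qquad\|s'\|^2=1+\chi(H).$$

Since $n\ge3$, there is $s$ such that $s',s$ are $J$-orthonormal and $\|s\|^2=1+d_i$. Use $(s,y)=(s,Js/h)$ as the $i$-th pair.

The vector $w=Js'$ satisfies $w^\top s=0$ and $w^\top Hy=\sqrt{\Lambda\lambda}\,s'^\top Js/h=0$. By (9), $H_+Js'$ is a positive multiple of $s'$. The secant equation gives $H_+Js=hs$. Lemma 4 now yields $\chi(H_+)\ge\chi(H)+d_i$. Repeating this for $i=1,\dots,p$ proves (a).

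(b) Use the construction with $q=p$ and $b_i=\sqrt{d_i/2}$. We claim that, once pair $j$ has been applied, $HJs_j$ remains a positive multiple of $s_j$.

Immediately after that update, this is the secant equation. Suppose $HJs_j=\tau_js_j$ and pair $i\ne j$ is applied next. Then $w=Js_j$ satisfies $w^\top s_i=0$ and $w^\top Hy_i=\tau_js_j^\top Js_i/h=0$, so (9) preserves the claim. Lemma 4, applied to $(s_j)_{j\in\mathcal I}$, finishes the proof. ∎

**Proof of Theorem 6.** (a) Let $h=1/L_y$. Under (1),

$$\delta_h(s,y)=\frac{\|s\|^2+h^2\|y\|^2}{2h\,s^\top y}-1\le\frac{\|s\|^2}{h\,s^\top y}-1\le\kappa-1.$$

Theorem 2 gives the upper bound. Pairs satisfying (10) with $d_i=\kappa-1$ also satisfy (1), so Theorem 5(a) gives the lower bound.

(b) Let $h=1/\sqrt{\mu M}$ and $d=\frac12(Q^{1/4}-Q^{-1/4})^2$. By (11), every admissible pair satisfies

$$\delta_h(s,y)=\frac{\mu M\|s\|^2+\|y\|^2}{2\sqrt{\mu M}\,s^\top y}-1\le\frac{\mu+M}{2\sqrt{\mu M}}-1=d.$$

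Theorem 2 gives the upper bound $K(pd)$.

For the lower bound, we check that each pair $(s,y)=(s,Js/h)$ used in Theorem 5(a) with $d_i=d$ is admissible. Let $G=U_{\mathrm H}(hI,s,y)$. Theorem 2 gives $\chi(G)\le d$, and $GJs=hs$. Thus equality holds in Lemma 4 with $q=1$. The extreme eigenvalues of $G$ therefore have ratio $Q$ and product $h^2$. Hence $A=G^{-1}$ has extreme eigenvalues $\mu$ and $M$, and $As=y$.

Finally, $K_*=K(pd)$ satisfies

$$K_*^{1/4}-K_*^{-1/4}=\sqrt p\,(Q^{1/4}-Q^{-1/4})\le(p^2Q)^{1/4}-(p^2Q)^{-1/4},$$

so $K_*\le p^2Q$. ∎

*The case $n=2$.* Normalize $L_y=h=1$ and $s_p^\top y_p=1$. Then (1) gives $\|y_p\|^2\le\|s_p\|^2\le\kappa$. By (12), either $H^{(p)}$ or its inverse has trace at most $2\kappa$. For $U_{\mathrm H}$, inequality (7) bounds the other trace by $4+4p(\kappa-1)$. Thus $\operatorname{cond}(H^{(p)})\le8\kappa(1+p(\kappa-1))$, which is linear in $p$.

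*Occurrence in a run.* Fix $U$, $H^{(0)}$ and a step size $\alpha$, and take the extremal pairs $y_i=A_is_i$ of part (b). Put $x_0=0$, $x_i=x_{i-1}+s_i$ and

$$f_i(x)=\tfrac12(x-x_{i-1})^\top A_i(x-x_{i-1})-\alpha^{-1}x^\top(H^{(i-1)})^{-1}s_i.$$

Run the undamped stochastic quasi-Newton method with memory $p$ and initial matrix $H^{(0)}$ on $\frac1p\sum f_i$, sampling one term uniformly per iteration. With probability $p^{-p}$ the first samples are $1,\dots,p$. The iterates are then $x_1,\dots,x_p$, and the pairs are the extremal ones. So no almost sure bound on $\operatorname{cond}(H_k)$ over such problems can improve on Theorem 6(b).

**Proof of Theorem 7.** By (2), it suffices to determine $G=U(I,s,y)$ for linearly independent $s$ and $y$. Defects and the secant equation are unchanged when a pair is rescaled, so we compute with $s^\top y=1$.

*Step 1: two pairs force a matrix with one large and one small eigenvalue.* Fix $s_1$ with $s_1^\top Js_1=1$ and $\|s_1\|^2=2$. For $t>0$, choose $s_2$ such that $s_1,s_2$ are $J$-orthonormal and $\|s_2\|^2=1+t$. Apply $U$ with $(s_1,Js_1)$ and then with $(s_2,Js_2)$. The matrix $H^{(1)}$ does not depend on $t$.

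As in the proof of Theorem 5(b), $H^{(2)}Js_2=s_2$ and $H^{(2)}Js_1=\tau's_1$, where $\tau'$ is the factor in (9) for the second update. Hypothesis (8) forces equality in Lemma 4. Hence $\tau'=1$, and the extreme eigenvalues of $H^{(2)}$ are $\Lambda$ and $1/\Lambda$, where

$$\tfrac12(\Lambda+\Lambda^{-1})-1=1+t.$$

Since $\tau'=1$, the matrix $H^{(2)}-H^{(1)}$ has rank at most two. For large $t$ we have $\Lambda>\lambda_{\max}(H^{(1)})$ and $1/\Lambda<\lambda_{\min}(H^{(1)})$, so this difference has exactly one positive and one negative eigenvalue. By the Courant–Fischer theorem, the other $n-2$ eigenvalues of $H^{(2)}$ lie in the fixed interval $[\lambda_{\min}(H^{(1)}),\lambda_{\max}(H^{(1)})]$.

*Step 2: a third pair tests $G$.* Let $u,v$ be any orthonormal vectors. Write $H^{(2)}=ODO^\top$, where $O$ is orthogonal, $Du=\Lambda u$ and $Dv=\Lambda^{-1}v$. Put $T=OD^{1/2}$ and take $(Ts,T^{-\top}y)$ as the third pair. Since $TT^\top=H^{(2)}$, invariance gives $H^{(3)}=TGT^\top$. Therefore

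$$\operatorname{cond}(H^{(3)})\ge\Lambda^2\,(u^\top Gu)(v^\top G^{-1}v).$$

By Step 1, as $t\to\infty$ the third pair has defect

$$\tfrac12(s^\top Ds+y^\top D^{-1}y)-1=\tfrac\Lambda2\big((u^\top s)^2+(v^\top y)^2\big)+O(1).$$

The first two defects sum to $\Lambda/2+O(1)$. Insert these estimates into (8), use $\chi\ge\frac12\sqrt{\operatorname{cond}}-1$, divide by $\Lambda/2$ and let $t\to\infty$. This gives

$$\sqrt{(u^\top Gu)(v^\top G^{-1}v)}\le1+(u^\top s)^2+(v^\top y)^2.\tag{13}$$

*Step 3: reduction to a plane.* Let $P=\operatorname{span}(s,y)$. By Lemma 3, $G=\tau I$ on $P^\perp$ for some $\tau>0$, so $G$ also preserves $P$. Since $n\ge4$, there are orthonormal vectors $e',e''\in P^\perp$.

For a unit vector $w\in P$, take $u=\sqrt{1-\varepsilon}\,e'+\sqrt\varepsilon\,w$ and $v=e''$ in (13):

$$1+\varepsilon\big(w^\top Gw/\tau-1\big)\le\big(1+\varepsilon(w^\top s)^2\big)^2.$$

Compare the terms of order $\varepsilon$ as $\varepsilon\downarrow0$, and then repeat with $u$ and $v$ exchanged. On $P$, we obtain

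$$G\preceq\tau(I+2ss^\top),\qquad G^{-1}\preceq\tau^{-1}(I+2yy^\top).\tag{14}$$

*Step 4: (14) determines $G$.* Work in $P$, and put $a=\|y\|^2$ and $c=\|s\|^2$. Linear independence gives $ac>1$. By (12), the first inequality in (14) reads

$$d\,y_\perp y_\perp^\top\preceq R:=\tau I+(2\tau-1)ss^\top.$$

Thus $R\succeq0$. Linear independence gives $Ry\ne0$, so $y^\top Ry=\tau a+2\tau-1>0$. For $2\times2$ matrices,

$$0\le\det(R-d\,y_\perp y_\perp^\top)=\det R-d\,y^\top Ry.$$

This inequality, and the same argument for $G^{-1}$, give

$$d\le\tau\,\frac{\tau+(2\tau-1)c}{\tau a+2\tau-1},\qquad\frac1d\le\frac1\tau\cdot\frac{1+(2-\tau)a}{c+2-\tau},\tag{15}$$

with positive denominators. Multiplying the two inequalities yields

$$0\le\big(\tau+(2\tau-1)c\big)\big(1+(2-\tau)a\big)-(\tau a+2\tau-1)(c+2-\tau)=-2(\tau-1)^2(ac-1).$$

Hence $\tau=1$, and (15) forces $d=(1+c)/(1+a)$. This determines $G$ on both $P$ and $P^\perp$. By Theorem 2, $U_{\mathrm H}$ satisfies the same hypotheses as $U$, so $G=U_{\mathrm H}(I,s,y)$. ∎

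**Proof of Proposition 8.** Take orthonormal vectors $e,e_1,\dots,e_{p+1}$. Let $b=\sqrt{(\kappa-1)/2}$ and set

$$s_i=\sqrt{1+b^2}\,e_i+b\,e,\qquad y_i=L_yJs_i,\qquad i=1,\dots,p.$$

Then $\|s_i\|^2=\kappa$ and $s_i^\top y_i=L_y$, so (1) holds. Suppose distinct pairs $i_1,\dots,i_q$ are applied in that order. By (4),

$$e^\top He\ge h\,\|V_{i_1}^\top\cdots V_{i_q}^\top e\|^2,\qquad V_i^\top x=x-(s_i^\top x)Js_i.$$

The map $V_i^\top$ changes only the components along $e$ and $e_i$. If $x\perp e_i$, it multiplies the component along $e$ by $1+b^2$. The indices are distinct, so each $V_i^\top$ in the product acts on a vector orthogonal to $e_i$. Thus $\lambda_{\max}(H)\ge h(1+b^2)^{2q}$.

Also $He_{p+1}=he_{p+1}$, so $\lambda_{\min}(H)\le h$. Since $1+b^2=(\kappa+1)/2$, the claim follows. ∎

**Proof of Theorem 9.** Each stored $\hat y_k$ is a convex combination of $y_k$ and $s_k/h_{k+1}$. Together with the choice of $\theta_k$, this shows that the stored pairs satisfy (1) with the stated constants.

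By (5) and (6), one update increases $\lambda_{\max}(H)$ by at most $2/\gamma$ and $\lambda_{\max}(B)$ by at most $2L_y^2/\gamma$. Initially, $h_k\le1/\gamma$ and $1/h_k\le L_y\le L_y^2/\gamma$. This proves the eigenvalue bounds.

The matrix $H_k$ is determined by the earlier iterations. Write $\nabla_k=\nabla f(x_k)$, and let $\mathbb E_k$ denote expectation conditional on those iterations. Smoothness and Assumption 2 give

$$\mathbb E_kf(x_{k+1})\le f(x_k)-\alpha_k\nabla_k^\top H_k\nabla_k+\tfrac L2\alpha_k^2\big(\Lambda\,\nabla_k^\top H_k\nabla_k+\Lambda^2\sigma^2\big).$$

For $\alpha_k\le1/(L\Lambda)$, taking expectations and summing yields

$$\lambda\sum_{k<N}\alpha_k\,\mathbb E\|\nabla_k\|^2\le2\big(f(x_0)-f_{\rm low}\big)+L\Lambda^2\sigma^2\sum_{k<N}\alpha_k^2.$$

If $\sum\alpha_k^2<\infty$, then $\sum\alpha_k\|\nabla_k\|^2<\infty$ almost surely, and $\sum\alpha_k=\infty$ forces $\liminf\|\nabla_k\|=0$. For the last claim, substitute $\alpha_k=1/(L\Lambda)$ and $\Lambda/\lambda=(2p+1)^2\kappa^2$. ∎

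## Appendix B. Algorithms

Algorithm 2 computes $H^{(p)}g$ without forming an $n\times n$ matrix. It uses a compact representation of the kind given by Erway and Marcia (2015) for the convex Broyden class. Here $\mathbf e_j$ is the $j$-th coordinate vector of $\mathbb R^{2p}$.

> **Algorithm 2: Matrix–vector product**
>
> Input: $h$, $g$, $W=[s_1,\dots,s_p,y_1,\dots,y_p]$ and $\Gamma=W^\top W$.
>
> 1. Set $Z=0\in\mathbb R^{2p\times2p}$.
> 2. For $i=1,\dots,p$, set $\zeta=\mathbf e_i+h\,\mathbf e_{p+i}+Z\Gamma\mathbf e_{p+i}$ and
> $$Z\leftarrow Z+\frac{2\,\mathbf e_i\mathbf e_i^\top}{\Gamma_{i,p+i}}-\frac{\zeta\zeta^\top}{\zeta^\top\Gamma\mathbf e_{p+i}}.$$
> 3. Return $hg+WZW^\top g$.

If $H^{(i-1)}=hI+WZW^\top$, then $W\zeta=s_i+H^{(i-1)}y_i$, so Step 2 is exactly (5). The loop costs $O(p^3)$ operations. The final product, and the update of $\Gamma$ when one pair is replaced, cost $O(np+p^2)$.
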